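# The minimum of the friendship paradox index over node densities of bounded contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** The friendship paradox index is the average amount by which the mean degree of a node's neighbors exceeds the node's own degree. In a random geometric graph on the circle with uniform nodes it is close to $1/4$, and Yuan showed that a fixed smooth density can only add to this value. We ask how small the index can be when the density is chosen together with the radius $r_n$, its maximum being at most $K$ times its minimum. Assume $r_n\le 1/4$ and $nr_n\to\infty$. We prove that the expected index is asymptotically at least $K/(K+1)^2$. This value, which is below $1/4$, is attained whenever $nr_n^3\to0$, and the minimizing densities are then locally square waves of period $2r_n$. In denser graphs the answer depends on the arithmetic of the radius. For a fixed radius, the minimum has a limit below $1/4$ exactly when $2r$ is a reduced fraction with odd numerator, and we compute that limit. We also give a necessary and sufficient condition, with threshold $3/(8\pi^2)$, for the uniform density to be asymptotically optimal among nearby densities. When $r_n\to0$, the index concentrates around its mean, so these minima also govern the index itself.

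## 1. Introduction

On average, the neighbors of a node in a network have at least as many neighbors as the node does. This is the friendship paradox of Feld [5]. Cantwell, Kirkley and Newman [3] measure its strength by averaging, over all nodes, the difference between the mean degree of the neighbors and the degree of the node. We call this average the friendship paradox index and denote it by $\mathcal F_n$. Quantitative versions of the paradox have been studied in several random graph models [6, 7].

In a random geometric graph (RGG) on the circle, $n$ nodes are drawn from a density $f$, and two nodes are joined when their distance is at most $r_n$. Yuan [10] found the limiting distribution of $\mathcal F_n$ in a dense uniform RGG. In [11] he treated a fixed positive periodic density with bounded fourth derivative. For $r_n\to0$ and $nr_n\to\infty$ he obtained

$$
\mathcal F_n=(1+o_P(1))\left(\frac14+\frac{nr_n^3}{3}\int_0^1 f'(x)^2\,dx\right).\tag{1}
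$$

Formula (1) suggests that spreading the nodes evenly makes the paradox as weak as possible.

In this paper we ask whether that is true. For each $n$ we minimize the expected index over all densities whose maximum is at most $K$ times their minimum. To our knowledge this problem has not been considered before. Formula (1) does not decide it, because a competing density may vary on the scale of $r_n$.

The uniform density is often not the minimizer. Throughout, $K>1$ is fixed, $r_n\le1/4$ and $nr_n\to\infty$. In the sparse regime $nr_n^3\to0$, the minimum converges to
$$\frac{K}{(K+1)^2}<\frac14,$$
and no choice of radius gives a smaller limit. Outside this regime the answer is controlled by the numbers
$$\beta_n(k)=nr_n^3\left\|\frac{k}{2r_n}\right\|^2,\qquad k=1,3,5,\dots,$$
where $\|\cdot\|$ is the distance to the nearest integer. Suppose that each of them tends to $0$ or to $\infty$, and that $q$ is the least odd $k$ for which the limit is $0$. Then the minimum converges to
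$$\frac14\left(1-\frac1{q^2}\Big(\frac{K-1}{K+1}\Big)^2\right),$$
with limit $1/4$ if there is no such $k$. For finite $q$, the minimizers are locally square waves of period $2r_n/q$.

For arbitrary sequences $\beta_n(k)$ we prove two-sided bounds, but not an exact value. These bounds still settle local optimality. The uniform density is asymptotically optimal for some $K>1$ if and only if $\inf_{k\text{ odd}}\liminf_n\beta_n(k)>3/(8\pi^2)$.

The mechanism is as follows. A density of period $2r_n$ gives every location the same expected degree, so it incurs nothing like the second term of (1). It also gathers the nodes into groups with similar neighborhoods, which reduces the random differences between adjacent degrees. Such a pattern must close up around the circle, and $\beta_n(k)$ is the cost of its failure to do so.

For such periodic densities, the index reduces to the probability that a random triangle inscribed in a circle contains the center. The value $1/4$ is then Wendel's probability [9], and also the complement of the clustering coefficient $3/4$ of the one-dimensional RGG [4]. Wagner and Welzl [8] proved that $1/4$ is the *largest* value of this probability among densities. We need a sharp bound in the other direction, which is Lemma 2.6. To pass from arbitrary densities to periodic ones, we average over rescaled windows, a device due to Alberti and Müller [1].

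Section 2 contains definitions and lemmas. Section 3 expands the expectation of the index uniformly over densities, and Section 4 bounds its fluctuations. Section 5 states and proves the main results. The lemmas are proved in Section 6.

**Notations.** Functions on the circle $\mathbb R/\mathbb Z$ are identified with $1$-periodic functions on $\mathbb R$. Integrals without limits are over the circle, unless the measure is $\nu_n$ or $\nu$. We write $\hat f_j=\int f(x)e^{-2\pi ijx}dx$, $x_+=\max(x,0)$, and $\|\cdot\|_m$ for an $L^m$ norm. The indicator of an event $E$ is $I[E]$. The letter $C$ and the constants in $O(\cdot)$ depend only on $K$. Odd integers are always positive.

## 2. Preliminaries

**Definition 2.1.** Consider a simple graph on $\{1,\dots,n\}$ with adjacency matrix $A$ and degrees $d_i$. Put $\Delta_i=d_i^{-1}\sum_jA_{ij}d_j-d_i$ if $d_i\geq1$, and $\Delta_i=0$ otherwise. The friendship paradox index is $\mathcal F_n=n^{-1}\sum_i\Delta_i$.

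An edge $\{i,j\}$ contributes $d_j/d_i+d_i/d_j-2$ to $\sum_i\Delta_i$. Hence, as in [3],
$$
\mathcal F_n=\frac1n\sum_{i<j:\,A_{ij}=1}\frac{(d_i-d_j)^2}{d_id_j}.\tag{2}
$$

**Definition 2.2.** Let $X_1,\dots,X_n$ be independent points of the circle with density $f$, and let $a(x,y)=I[\|x-y\|\le r_n]$. The graph $\mathcal G_n(f,r_n)$ has $A_{ij}=a(X_i,X_j)$ for $i\ne j$. Expectation in this model is written $\mathbb E_f$, or simply $\mathbb E$.

**Definition 2.3.** Let $\mathcal D_K$ be the set of densities on the circle with $\operatorname{ess\,sup}f\le K\operatorname{ess\,inf}f$. We call $K$ the contrast, and define
$$m_n(K)=\inf_{f\in\mathcal D_K}\mathbb E_f[\mathcal F_n].$$

**Assumption 1.** The contrast $K>1$ is fixed, $0<r_n\le1/4$, and $nr_n\to\infty$.

Some restriction on $f$ is necessary, since a density supported on an arc of length $r_n$ produces a complete graph, whose index is $0$. Requiring smoothness would change nothing. Indeed, mollification preserves $\mathcal D_K$, and for fixed $n$ the map $f\mapsto\mathbb E_f[\mathcal F_n]$ is continuous in $L^1$. The radius need not tend to zero.

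We take $n$ large enough that $nr_n\ge1$. All statements below also apply along subsequences. We abbreviate
$$r=r_n,\qquad \ell=2r,\qquad \theta=\frac{K-1}{K+1},\qquad c_*=\frac{3}{8\pi^2},\qquad \beta_n(k)=nr^3\|k/\ell\|^2\quad(k\in\mathbb Z).$$
Note that $K/(K+1)^2=(1-\theta^2)/4$.

For $f\in\mathcal D_K$, which satisfies $1/K\le f\le K$, let $d\mu=f\,dx$ and
$$p(x)=\int_{x-r}^{x+r}f,\qquad \rho(x)=\frac1{p(x)}\int_x^{x+r}f-\frac12 .$$
Thus $p$ is proportional to the expected degree, and $\rho$ measures the imbalance between the two halves of a neighborhood. The two competing quantities in this paper are
$$
U_n=U_n(f)=\frac n2\iint a(x,y)\frac{(p(x)-p(y))^2}{p(x)p(y)}\,d\mu(x)d\mu(y),\qquad V_n=V_n(f)=3\int\rho^2\,d\mu\le\frac34 .
$$
Put $J=\iint a(x,y)(p(x)-p(y))^2\,dx\,dy$ and $h(x,y)=nr+n^2(p(x)-p(y))^2$. Since $1/(K\ell)\le f/p\le K/\ell$,
$$
\frac{nJ}{2K^2\ell^2}\le U_n\le\frac{K^2nJ}{2\ell^2},\qquad\text{and hence}\qquad\iint a\,h\,d\mu\,d\mu\le Cnr^2(1+U_n).\tag{3}
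$$

The first lemma collects the moments of two adjacent degrees.

**Lemma 2.4.** *Suppose Assumption 1 holds and $f\in\mathcal D_K$. Condition on $X_1=x$ and $X_2=y$, where $a(x,y)=1$. Let $\sigma(x,y)=\int|a(x,z)-a(y,z)|\,d\mu(z)$. Then*
$$\mathbb E(d_1-d_2)^2=(n-2)\sigma(x,y)+(n-2)(n-3)(p(x)-p(y))^2,$$
$$\|d_1-d_2\|_4^2\le Ch(x,y),\qquad \left\|\frac{n^2p(x)p(y)}{d_1d_2}-1\right\|_2\le\frac C{\sqrt{nr}}.$$
*The bound on $\|d_1-d_2\|_4$ remains valid after node $n$ is deleted.*

The second lemma compares $U_n$ and $V_n$ frequency by frequency. Let $\xi_j=\ell j$ and $s(\xi)=\sin(\pi\xi)/(\pi\xi)$, with $s(0)=1$.

**Lemma 2.5.** *For $f\in\mathcal D_K$ and $r\le1/4$,*
$$
U_n\ge\frac{n\ell}{K^2}\sum_{j\neq0}|\hat f_j|^2s(\xi_j)^2\big(1-s(\xi_j)\big),\qquad V_n\le3K^2\sum_{j\ne0}|\hat f_j|^2\,\frac{\sin^4(\pi\xi_j/2)}{\pi^2\xi_j^2}.\tag{4}
$$
*Moreover, for all integers $j$ and $k$,*
$$n\ell\,(\xi_j-k)^2\ge8\beta_n(k).\tag{5}$$

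We next describe densities on the scale of one neighborhood. Let $\mathcal B$ be the set of pairs $(c,g)$ with $c\in[1/K,1]$, $g\in L^\infty(\mathbb R)$ and $c\le g\le Kc$ almost everywhere. With the weak-$*$ topology on $g$, this is a compact metrizable space. Define
$$\bar g=\int_0^1g,\qquad \rho_g(t)=\frac{\int_t^{t+1/2}g}{\int_{t-1/2}^{t+1/2}g}-\frac12,\qquad v(g)=3\int_0^1\rho_g(t)^2g(t)\,dt .$$
Convergence in $\mathcal B$ implies that the integrals $\int_u^tg$ converge locally uniformly in $(u,t)$. Therefore $\bar g$ and $v(g)$ are continuous on $\mathcal B$.

Let $S_\theta\in\mathcal D_K$ be the $1$-periodic square wave equal to $1+\theta$ on $[0,\frac12)$ and to $1-\theta$ on $[\frac12,1)$. The following inequality is the source of the sharp constants.

**Lemma 2.6.** *Let $(c,g)\in\mathcal B$, and suppose that $g$ has period $1/q$ with $q$ odd. Then*
$$v(g)\le\frac{\theta^2}{4q^2}\,\bar g .$$
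*Equality forces $g(t)=\frac{c}{1-\theta}S_\theta(qt-u)$ almost everywhere, for some $u$.*

The next lemma supplies competitors to the uniform density. For $G\in\mathcal D_K$, let $w(G)$ be the variance of $G(T+\frac12)$ when $T$ has density $G$.

**Lemma 2.7.** *Suppose Assumption 1 holds. Fix $G\in\mathcal D_K$ and an odd $k$ for which $\beta_n(k)$ is bounded. Let $j_n$ be an integer nearest to $k/\ell$, and let $f_n(x)=G(j_nx)$. Then*
$$U_n(f_n)=\frac{8\beta_n(k)}{k^2}\,w(G)+o(1),\qquad V_n(f_n)=\frac{v(G)}{k^2}+o(1).$$
*For $G=S_\theta$ we have $v(G)=\theta^2/4$ and $w(G)=\theta^2(1-\theta^2)$. For $G(t)=1+\theta\cos2\pi t$ we have $v(G)=4c_*\theta^2$ and $w(G)=\frac{\theta^2}2(1-\frac{\theta^2}2)$.*

Finally, let $f_n\in\mathcal D_K$ be any sequence. Let $\nu_n$ be the law on $\mathcal B$ of the pair
$$\big(\operatorname{ess\,inf}f_n,\ \ t\mapsto f_n(x+\ell t)\big),\qquad x\text{ uniform on the circle}.$$
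Fubini's theorem gives
$$\int\bar g\,d\nu_n=1,\qquad\int v(g)\,d\nu_n=V_n(f_n).\tag{6}$$

**Lemma 2.8.** *Suppose Assumption 1 holds, $U_n(f_n)$ is bounded, and $\nu_n\to\nu$ weakly. Then $\nu$-almost every $g$ has period $1$. If moreover $k\ge1$, $\beta_n(k)>0$ and $U_n(f_n)/\beta_n(k)\to0$, then $\hat g_k=0$ for $\nu$-almost every $g$.*

## 3. The expectation of the friendship paradox index

The densities of interest have large derivatives or jumps, so we cannot use a Taylor expansion. We work instead from the edge sum (2). As in [11], we replace the degrees in the denominator by the leading terms of their conditional means.

**Proposition 3.1.** *Under Assumption 1, uniformly over $f\in\mathcal D_K$,*
$$\mathbb E_f[\mathcal F_n]=\frac14+U_n(f)-V_n(f)+O\left(\frac{1+U_n(f)}{\sqrt{nr}}\right).$$

For a fixed smooth $f$ and $r\to0$, we have $U_n=(1+o(1))\frac{nr^3}3\int (f')^2$ and $V_n\to0$, in agreement with (1). In fact, Lebesgue's differentiation theorem gives $V_n\to0$ for every fixed $f\in\mathcal D_K$ when $r\to0$. This is why the negative term is absent from (1).

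**Proof of Proposition 3.1.** Define
$$T_n=\frac1{n^3}\sum_{i<j}A_{ij}\frac{(d_i-d_j)^2}{p(X_i)p(X_j)}.$$
By (2), Lemma 2.4, the Cauchy–Schwarz inequality and (3),
$$
\mathbb E|\mathcal F_n-T_n|\le\frac{C}{nr^2\sqrt{nr}}\iint a\,h\,d\mu\,d\mu\le\frac{C(1+U_n)}{\sqrt{nr}}.\tag{7}
$$
The exact second moment in Lemma 2.4 gives
$$
\mathbb E[T_n]=(W+U_n)\big(1+O(1/n)\big),\qquad W=\frac12\iint\frac{a(x,y)\sigma(x,y)}{p(x)p(y)}\,d\mu\,d\mu\le C.\tag{8}
$$
It remains to evaluate $W$. Substituting $\sigma(x,y)=p(x)+p(y)-2\int a(x,z)a(y,z)\,d\mu(z)$ yields
$$W=1-\iiint\frac{a(x,y)a(x,z)a(y,z)}{p(x)p(y)}\,d\mu\,d\mu\,d\mu .$$

Since $r\le1/4$, three distinct points are pairwise adjacent exactly when one of them, say $x_0$, has the other two in $[x_0,x_0+r]$. This point is unique. Replacing the denominator $p(x)p(y)$ by $p(x_0)^2$ turns the triple integral into $3\int(\frac12+\rho)^2d\mu$.

This replacement changes the integrand by at most $Cr^{-3}$ times the sum of the three absolute differences between the values of $p$ at the three points. In each of the three terms we integrate out the remaining point, which gives a factor $Cr$. By the Cauchy–Schwarz inequality and (3), the total error is at most
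$$
\frac C{r^2}\iint a(x,y)|p(x)-p(y)|\,dx\,dy\le\frac{C\sqrt{rJ}}{r^2}\le C\sqrt{\frac{U_n}{nr}}.\tag{9}
$$
Moreover,
$$2\int\rho\,d\mu=\iint_{y\in[x,x+r]}\left(\frac1{p(x)}-\frac1{p(y)}\right)d\mu(x)\,d\mu(y),$$
and the absolute value of this integral is also bounded by (9). Therefore
$$W=1-3\int\Big(\frac12+\rho\Big)^2d\mu+O\Big(\sqrt{\tfrac{U_n}{nr}}\Big)=\frac14-V_n+O\Big(\sqrt{\tfrac{U_n}{nr}}\Big).$$
Together with (7) and (8), this proves the proposition. ∎

The uniform density has $U_n=V_n=0$, and $V_n\le 3/4$ for every density. Proposition 3.1 thus has two consequences that we use repeatedly:
$$
m_n(K)\le\frac14+o(1),\qquad\mathbb E_f[\mathcal F_n]\ge\frac{U_n(f)}2-1\quad\text{for all large }n\text{ and all }f\in\mathcal D_K.\tag{10}
$$

## 4. The fluctuations of the friendship paradox index

The next bound allows us to transfer results from the mean to the index itself when $r_n\to0$.

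**Proposition 4.1.** *Under Assumption 1, for every $f\in\mathcal D_K$,*
$$\mathbb E\big|\mathcal F_n-\mathbb E[\mathcal F_n]\big|\le C(1+U_n)\left(\sqrt r+\frac1{\sqrt{nr}}\right).$$

**Proof of Proposition 4.1.** In view of (7), it suffices to prove $\operatorname{Var}(T_n)\le Cr(1+U_n)$. Delete node $n$ and denote the new degrees by $d_i'$. Let $T_n'$ be the corresponding sum, still with prefactor $n^{-3}$.

The Efron–Stein inequality [2, Theorem 3.1] states that a square-integrable function $T$ of independent variables satisfies $\operatorname{Var}(T)\le\sum_i\mathbb E(T-T^{(i)})^2$ whenever $T^{(i)}$ does not depend on the $i$th variable. By symmetry, $\operatorname{Var}(T_n)\le n\,\mathbb E(T_n-T_n')^2$.

Let $L$ count the nodes $i<n$ within distance $2r$ of $X_n$. Let $B_{ij}$ indicate that $i$ and $j$ are adjacent and are both among these nodes. For an edge $\{i,j\}$ with $i,j<n$, the deletion changes $d_i-d_j$ by at most $1$, and only if $B_{ij}=1$. Hence
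$$|T_n-T_n'|\le\frac{C(\Sigma_1+\Sigma_2)}{n^3r^2},$$
where
$$\Sigma_1=\sum_{i<j<n}B_{ij}\big(2|d_i'-d_j'|+1\big),\qquad\Sigma_2=\sum_{j<n}A_{jn}(d_j-d_n)^2 .$$
If $A_{jn}=1$, then $d_j\le L$ and $d_n\le L$. The Cauchy–Schwarz inequality therefore gives
$$\Sigma_1^2\le L^2\sum_{i<j<n}B_{ij}\big(2|d_i'-d_j'|+1\big)^2,\qquad\Sigma_2^2\le L^3\sum_{j<n}A_{jn}(d_j-d_n)^2 .$$

In each summand, condition on $X_n$ and on the positions of the nodes that index it. Then $L$ is at most $2$ plus a binomial variable of mean at most $Cnr$, so $\|L\|_6\le Cnr$. Apply the Cauchy–Schwarz inequality and Lemma 2.4. In $\Sigma_1$, integrating over $X_n$ gives a further factor $Cr$. Using (3), we obtain
$$\mathbb E[\Sigma_1^2]+\mathbb E[\Sigma_2^2]\le C\big(n^2r(nr)^2+n(nr)^3\big)\iint a\,h\,d\mu\,d\mu\le Cn^5r^5(1+U_n).$$
Thus $\operatorname{Var}(T_n)\le Cn\cdot n^{-6}r^{-4}\cdot n^5r^5(1+U_n)=Cr(1+U_n)$. ∎

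## 5. The minimum of the friendship paradox index

We now combine Proposition 3.1 with the lemmas of Section 2.

**Theorem 5.1.** *Suppose Assumption 1 holds.*

*(a) We have*
$$\liminf_{n\to\infty}m_n(K)\ge\frac K{(K+1)^2}.$$
*Moreover, $m_n(K)\to K/(K+1)^2$ if and only if $\beta_n(1)\to0$.*

*(b) Suppose that, for each odd $k$, the sequence $\beta_n(k)$ tends to $0$ or to $\infty$. Let $q$ be the least odd $k$ with limit $0$, and put $q=\infty$ if there is none. Then*
$$\lim_{n\to\infty}m_n(K)=\frac14\left(1-\frac{\theta^2}{q^2}\right).$$
*If $q<\infty$, this limit is attained by $f_n(x)=S_\theta(j_nx)$, where $j_n$ is an integer nearest to $q/(2r_n)$.*

*(c) In the setting of (b) with $q<\infty$, every sequence $f_n\in\mathcal D_K$ with $\mathbb E_{f_n}[\mathcal F_n]=m_n(K)+o(1)$ satisfies*
$$\int_0^1\min_{u\in[0,1]}\int_0^1\big|f_n(x+2r_nt)-S_\theta(qt-u)\big|\,dt\,dx\longrightarrow0 .$$

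**Proof of Theorem 5.1.** If $k$ is odd and $\beta_n(k)\to0$, then Lemma 2.7 and Proposition 3.1 show that the square waves $S_\theta(j_nx)$ have expected index $\frac14(1-\theta^2/k^2)+o(1)$. Together with (10), this gives all the upper bounds in (a) and (b).

Now take any $f_n\in\mathcal D_K$ with $\mathbb E_{f_n}[\mathcal F_n]=m_n(K)+o(1)$. By (10), $U_n(f_n)$ is bounded. Every subsequence therefore has a further subsequence along which $\nu_n\to\nu$ weakly, $U_n(f_n)\to U\geq0$, and each $\beta_n(k)$ converges in $[0,\infty]$. It suffices to prove the remaining claims along such a subsequence. By Proposition 3.1 and (6),
$$
\lim m_n(K)=\frac14+U-\int v(g)\,d\nu,\qquad\int\bar g\,d\nu=1.\tag{11}
$$

(a) By Lemma 2.8, $\nu$-almost every $g$ has period $1$. Lemma 2.6 with $q=1$ gives $\int v\,d\nu\le\theta^2/4$, and the lower bound follows from (11).

If equality holds in this bound, then $U=0$ and almost every $g$ is a square wave as in Lemma 2.6 with $q=1$. Such a function has $\hat g_1\ne0$. If $\lim\beta_n(1)$ were positive, Lemma 2.8 would instead give $\hat g_1=0$. Hence $\beta_n(1)\to0$.

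(b) The function $k\mapsto\sqrt{\beta_n(k)}$ is even and subadditive. It follows that
$$\mathcal R=\{k\in\mathbb Z:\lim\beta_n(k)<\infty\}$$
is a subgroup of $\mathbb Z$. By Lemma 2.8, the Fourier coefficients of almost every $g$ vanish outside $\mathcal R$.

If $q=\infty$, then $\mathcal R$ contains no odd integer. Thus $g$ has period $1/2$, so $\rho_g=0$, and (11) gives $\lim m_n(K)\ge1/4$.

If $q<\infty$, the positive generator of $\mathcal R$ divides $q$ and is therefore odd. By the hypothesis of (b) and the minimality of $q$, this generator equals $q$. Thus $g$ has period $1/q$. Lemma 2.6 and (11) give $\lim m_n(K)\ge\frac14(1-\theta^2/q^2)$.

(c) By (b) and (11), equality holds in Lemma 2.6 for $\nu$-almost every $(c,g)$. Hence the functional
$$D(c,g)=\min_{u\in[0,1]}\int_0^1\Big|g(t)-\frac c{1-\theta}S_\theta(qt-u)\Big|\,dt$$
vanishes $\nu$-almost everywhere. Since $c\le g\le Kc$, its integrand equals $Kc-g$ where the square wave is high and $g-c$ where it is low. The integral is therefore jointly continuous in $(c,g,u)$, so $D$ is continuous on $\mathcal B$. Consequently $\int D\,d\nu_n\to0$.

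Under $\nu$, the coordinate $c$ equals the constant $\lim\operatorname{ess\,inf}f_n$, and $\bar g=c/(1-\theta)$ almost surely. The identity $\int\bar g\,d\nu=1$ then forces $\operatorname{ess\,inf}f_n\to1-\theta$. This proves (c). ∎

Our second theorem needs no hypothesis on $\beta_n$. For $z>0$, define
$$\Lambda_n(z)=\sup_{k\text{ odd}}\frac{(z-\beta_n(k))_+}{k^2}.$$

**Theorem 5.2.** *Suppose Assumption 1 holds, and recall that $c_*=3/(8\pi^2)$.*

*(a) Uniformly over $f\in\mathcal D_K$,*
$$\mathbb E_f[\mathcal F_n]\ge\frac14-\frac8{K^2}\,\Lambda_n(K^4c_*)\,\|f-1\|_2^2-o(1).$$

*(b) The gain over the uniform density satisfies*
$$4\theta^2\Lambda_n(c_*)-o(1)\le\frac14-m_n(K)\le\frac{2(K-1)^2}{K^3}\,\Lambda_n(K^4c_*)+o(1).$$

*(c) For a given sequence $r_n$, there exists $K>1$ with $m_n(K)\to1/4$ if and only if*
$$\inf_{k\text{ odd}}\ \liminf_{n\to\infty}\ nr_n^3\left\|\frac k{2r_n}\right\|^2>\frac3{8\pi^2}.$$

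**Proof of Theorem 5.2.** (a) By (10), we may assume $U_n\le3$. The error term in Proposition 3.1 is then uniformly $o(1)$. By (4),
$$V_n-U_n\le\sum_{j\ne0}|\hat f_j|^2\psi_n(\xi_j),$$
where
$$\psi_n(\xi)=\frac{3K^2\sin^4(\pi\xi/2)-K^{-2}n\ell\sin^2(\pi\xi)\,(1-s(\xi))}{\pi^2\xi^2}.$$
Since $\sum_{j\ne0}|\hat f_j|^2=\|f-1\|_2^2\le K^2$ and $\psi_n$ is even, it suffices to prove
$$\sup_{j\ge1}\psi_n(\xi_j)\le8K^{-2}\Lambda_n(K^4c_*)+o(1).\tag{12}$$

Suppose that (12) fails by at least $\epsilon>0$ along a subsequence, at points $\zeta_n\in\{\ell,2\ell,\dots\}$. In particular $\psi_n(\zeta_n)\ge\epsilon$. The positive term of $\psi_n$ tends to zero at infinity and at every even integer, including $0$. So we may assume $\zeta_n\to\zeta$, where $\zeta>0$ is not an even integer. Since $n\ell\to\infty$ and $s(\zeta)<1$, the negative term forces $\sin(\pi\zeta)=0$. Thus $\zeta$ is an odd integer $k$.

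By (5),
$$n\ell\sin^2(\pi\zeta_n)(1-s(\zeta_n))=(1+o(1))\,\pi^2n\ell(\zeta_n-k)^2\ge(1+o(1))\,8\pi^2\beta_n(k).$$
As $\psi_n(\zeta_n)>0$, the sequence $\beta_n(k)$ is bounded. Therefore
$$\psi_n(\zeta_n)\le\frac{8\,(K^4c_*-\beta_n(k))}{K^2k^2}+o(1),$$
a contradiction. This proves (12).

(b) If $c\le f\le Kc$, then $\int(f-c)(Kc-f)\ge0$. This gives
$$\|f-1\|_2^2\le(1-c)(Kc-1)\le\frac{(K-1)^2}{4K},$$
so the upper bound follows from (a).

For the lower bound, fix an odd $k$. Along any subsequence on which $\beta_n(k)$ is bounded, Lemma 2.7 and Proposition 3.1 show that $f_n(x)=1+\theta\cos(2\pi j_nx)$ has
$$
\mathbb E_{f_n}[\mathcal F_n]=\frac14-\frac{4\theta^2}{k^2}\Big(c_*-\big(1-\tfrac{\theta^2}2\big)\beta_n(k)\Big)+o(1).\tag{13}
$$
Use this density when $\beta_n(k)\le c_*$, and the uniform density otherwise. We obtain
$$\frac14-m_n(K)\ge\frac{4\theta^2}{k^2}(c_*-\beta_n(k))_+-o(1).$$
Now maximize over odd $k\le M$ and let $M\to\infty$. The terms with $k>M$ in $\Lambda_n(c_*)$ are at most $c_*/M^2$, so the lower bound follows.

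(c) Denote the infimum by $\beta$. If $\beta>c_*$, choose $K>1$ with $K^4c_*\le\beta$. Each term of $\Lambda_n(K^4c_*)$ tends to zero, and the $k$th term is at most $K^4c_*/k^2$. Hence $\Lambda_n(K^4c_*)\to0$, and (b) gives $m_n(K)\to1/4$.

If $\beta\le c_*$, then for any $K>1$ there is an odd $k$ with $(1-\theta^2/2)\liminf\beta_n(k)<c_*$. By (13), $\liminf m_n(K)<1/4$. ∎

The three regimes of $nr_n^3$ identified in [11] reappear here with a different meaning.

**Corollary 5.3.** *Suppose Assumption 1 holds.*

*(a) If $nr_n^3\to0$, then $m_n(K)\to K/(K+1)^2$.*

*(b) Let $nr_n^3\to\lambda\in(0,\infty)$ and $1/(2r_n)\to\alpha$ modulo $1$. If $\alpha$ is rational with even reduced denominator $b$ and $\lambda>c_*b^2$, then $m_n(K)\to1/4$ whenever $K^4\le\lambda/(c_*b^2)$. For every other pair $(\lambda,\alpha)$, we have $\limsup m_n(K)<1/4$ for all $K>1$.*

*(c) Let $nr_n^3\to\infty$, and let $1/(2r_n)$ have a constant fractional part $\alpha$, as it does for a fixed radius. If $\alpha$ is rational with odd reduced denominator $q$, then $m_n(K)\to\frac14(1-\theta^2/q^2)$. Otherwise $m_n(K)\to1/4$.*

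**Proof of Corollary 5.3.** Part (a) follows from Theorem 5.1(a), because $\beta_n(1)\le nr_n^3/4$.

In (b), $\beta_n(k)\to\lambda\|k\alpha\|^2$. The infimum of $\|k\alpha\|$ over odd $k$ is $1/b$ if $\alpha$ has even reduced denominator $b$, and is $0$ otherwise. The proof of Theorem 5.2(c) now applies. It gives a bound on the upper limit because each $\beta_n(k)$ converges.

In (c), $\beta_n(k)$ vanishes if $k\alpha\in\mathbb Z$ and diverges otherwise, so Theorem 5.1(b) applies. ∎

Table 1 illustrates part (c). All of its radii are asymptotic to $n^{-1/4}/2$, yet the minima differ.

**Table 1.** The limit of $m_n(K)$ when $1/(2r_n)=\lfloor n^{1/4}\rfloor+\alpha$.

| $\alpha$ | $0$ | $1/5$ | $1/3$ | $1/2$ | irrational |
|---|---|---|---|---|---|
| $K=2$ | $2/9$ | $56/225$ | $20/81$ | $1/4$ | $1/4$ |
| $K=3$ | $3/16$ | $99/400$ | $35/144$ | $1/4$ | $1/4$ |

**Corollary 5.4.** *Suppose Assumption 1 holds and $r_n\to0$. For every sequence $f_n\in\mathcal D_K$, the ratio $\mathcal F_n/\mathbb E_{f_n}[\mathcal F_n]$ converges to $1$ in probability. In particular, $\mathcal F_n\ge m_n(K)-o_P(1)$. If $nr_n^3\to0$, the square waves of Theorem 5.1(b) satisfy*
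$$\mathcal F_n=\frac K{(K+1)^2}+o_P(1).$$

**Proof of Corollary 5.4.** By (10) and Theorem 5.1(a), $1+U_n\le C\,\mathbb E_{f_n}[\mathcal F_n]$ for large $n$. The first claim now follows from Proposition 4.1 and Markov's inequality. The other claims follow from it, together with (10) and Theorem 5.1(b). ∎

We have not determined the exact asymptotic value of $m_n(K)$ in general when some $\beta_n(k)$ with $k$ odd has a finite positive limit. In that range we have the bounds of Theorems 5.1(a) and 5.2(b), and the criterion of Theorem 5.2(c).

## 6. Proof of lemmas

### 6.1. Proof of Lemma 2.4

We have $d_1-d_2=\sum_{k=3}^nZ_k$, where $Z_k=a(x,X_k)-a(y,X_k)$. These variables are independent and take values in $\{-1,0,1\}$. Their mean is $p(x)-p(y)$ and their second moment is $\sigma(x,y)\le Cr$. This gives the formula for $\mathbb E(d_1-d_2)^2$.

A centered sum of at most $n$ of the $Z_k$ has fourth moment at most $C(nr+n^2r^2)\le C(nr)^2$. Adding back the mean proves the $L^4$ bound, with or without node $n$.

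Next, $d_1=1+B$, where $B$ is binomial with parameters $n-2$ and $p=p(x)$. The standard binomial moment bound gives $\|d_1-np\|_8\le C\sqrt{nr}$. Also,
$$\mathbb E[d_1^{-8}]\le8!\,\mathbb E\left[\frac1{(B+1)\cdots(B+8)}\right]\le\frac{8!}{(n-1)^8p^8},$$
where the last step follows by shifting the index in the binomial sum. Hölder's inequality yields $\|np(x)/d_1-1\|_4\le C/\sqrt{nr}$, and the same bound holds for node $2$.

To finish, apply the identity $YY'-1=(Y-1)(Y'-1)+(Y-1)+(Y'-1)$ with $Y=np(x)/d_1$ and $Y'=np(y)/d_2$. ∎

### 6.2. Proof of Lemma 2.5

Convolution with the indicator of $[-r,r]$ multiplies the $j$th Fourier coefficient by $\ell s(\xi_j)$. Hence $\hat p_j=\ell s(\xi_j)\hat f_j$. Expanding the square in $J$ and using Parseval's identity gives
$$J=2\ell\sum_j|\hat p_j|^2(1-s(\xi_j))=2\ell^3\sum_j|\hat f_j|^2s(\xi_j)^2(1-s(\xi_j)).$$
The bound on $U_n$ now follows from (3).

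Let $H(x)=\int_x^{x+r}f-\int_{x-r}^xf$, so that $\rho=H/(2p)$. Then $\hat H_0=0$, and for $j\ne0$,
$$|\hat H_j|=2|\hat f_j|\left|\int_0^r\sin(2\pi ju)\,du\right|=2\ell\,|\hat f_j|\,\frac{\sin^2(\pi\xi_j/2)}{\pi|\xi_j|}.$$
With $c=\operatorname{ess\,inf}f\ge1/K$, we have $f/p^2\le Kc/(c\ell)^2\le K^2/\ell^2$. Thus $V_n\le3K^2\|H\|_2^2/(4\ell^2)$, which is the second bound in (4).

Finally, $|\xi_j-k|=\ell\,|j-k/\ell|\ge\ell\,\|k/\ell\|$ and $\ell^3=8r^3$. This proves (5). ∎

### 6.3. Proof of Lemma 2.6

Put $\eta=1/(2q)$. Since $q$ is odd, an interval of length $1/2$ consists of $(q-1)/2$ full periods and one interval of length $\eta$. Hence
$$\rho_g(t)=\frac1{\bar g}\int_t^{t+\eta}g-\eta,\qquad\rho_g(t+\eta)=-\rho_g(t).$$
By continuity, $\rho_g$ vanishes at some $t_0$, and therefore also at $t_0+\eta$. Define
$$\tau(t)=\frac1{\bar g}\int_{t_0}^t\big(g(u)+g(u+\eta)\big)\,du .$$
This is an increasing bi-Lipschitz map of $[t_0,t_0+\eta]$ onto $[0,2\eta]$.

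Two numbers $y,y'\in[c,Kc]$ satisfy $|y-y'|\le\theta(y+y')$, with equality only when $\{y,y'\}=\{c,Kc\}$. So, almost everywhere,
$$|\rho_g'(t)|=\frac{|g(t+\eta)-g(t)|}{\bar g}\le\theta\,\tau'(t).$$
Integrating from both endpoints gives
$$|\rho_g|\le\theta\min(\tau,\,2\eta-\tau)\qquad\text{on }[t_0,t_0+\eta].\tag{14}$$
Since $\rho_g^2$ has period $\eta$, we conclude that
$$v(g)=3q\,\bar g\int_{t_0}^{t_0+\eta}\rho_g^2\,\tau'\,dt\le3q\,\bar g\,\theta^2\int_0^{2\eta}\min(\tau,2\eta-\tau)^2\,d\tau=2q\,\bar g\,\theta^2\eta^3=\frac{\theta^2}{4q^2}\,\bar g .$$

Suppose that equality holds. Then (14) is an identity, so $\rho_g$ has constant sign on $(t_0,t_0+\eta)$. Replacing $t_0$ by $t_0+\eta$ if necessary, we may take this sign to be positive. Define $t_1$ by $\tau(t_1)=\eta$.

Almost everywhere on $(t_0,t_1)$ we have $\rho_g'=\theta\tau'$, so $g(t)=c$ and $g(t+\eta)=Kc$. On $(t_1,t_0+\eta)$ the two values are exchanged. Therefore $g=Kc$ on $(t_1,t_1+\eta)$ and $g=c$ on the other half of the period. This is the asserted square wave. ∎

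### 6.4. Proof of Lemma 2.7

Write $j=j_n$ and $\epsilon=j\ell-k$. Then $n\ell\epsilon^2=8\beta_n(k)$, so $\epsilon\to0$. Let $G_\epsilon(t)$ be the average of $G$ over the interval of length $|\epsilon|$ centered at $t$, with $G_0=G$. The functions $G_\epsilon$ are bounded by $K$ and converge to $G$ in $L^2$.

Put $t=jx$. Since $k$ is odd and $G$ has integral $1$ over each period,
$$j\,p(x)=k+\epsilon\,G_\epsilon\big(t+\tfrac12\big),\qquad j\int_x^{x+r}f_n=\frac k2+\rho_G(t)+O(|\epsilon|).$$
Thus $\rho(x)=\rho_G(t)/k+O(|\epsilon|)$, which gives $V_n=v(G)/k^2+o(1)$.

Substituting the formula for $p$ into the definition of $U_n$ gives
$$U_n=(1+o(1))\frac{n\epsilon^2}{2k^2j}\int_0^1\int_{t-(k+\epsilon)/2}^{t+(k+\epsilon)/2}\Big(G_\epsilon\big(t+\tfrac12\big)-G_\epsilon\big(u+\tfrac12\big)\Big)^2G(t)G(u)\,du\,dt .$$
The inner integral covers $k$ full periods, up to an interval of length $|\epsilon|$. The double integral therefore converges to $2k\,w(G)$. Since $k/j=(1+o(1))\ell$,
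$$U_n=\frac{n\ell\epsilon^2}{k^2}\big(w(G)+o(1)\big)=\frac{8\beta_n(k)}{k^2}\,w(G)+o(1).$$

In both examples, $G(t)+G(t+\frac12)=2$ and $\rho_G^2$ has period $1/2$. Hence $v(G)=6\int_0^{1/2}\rho_G^2$.

For $G=S_\theta$, we have $\rho_G(t)=\theta(\frac12-2t)$ on $[0,\frac12]$, so $v(G)=\theta^2/4$. The variable $G(T+\frac12)$ equals $1\mp\theta$ with probability $(1\pm\theta)/2$, so $w(G)=\theta^2(1-\theta^2)$.

For $G(t)=1+\theta\cos2\pi t$, we have $\rho_G(t)=-\theta\sin(2\pi t)/\pi$, so $v(G)=3\theta^2/(2\pi^2)=4c_*\theta^2$. Here $\mathbb E[\cos2\pi T]=\theta/2$ and $\mathbb E[\cos^22\pi T]=1/2$, so $w(G)=\theta^2/2-\theta^4/4$. ∎

### 6.5. Proof of Lemma 2.8

Write $f=f_n$, and let $P_g(t)=\int_{t-1/2}^{t+1/2}g$. For the window $g(t)=f(x+\ell t)$ we have $P_g(t)=p(x+\ell t)/\ell$. For each fixed $t$, (3) therefore gives
$$\int\left(\int_{-1/2}^{1/2}\big(P_g(t+u)-P_g(t)\big)^2du\right)d\nu_n=\frac J{\ell^3}\le\frac{2K^2U_n}{n\ell}\longrightarrow0 .$$
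The inner integral is a continuous function on $\mathcal B$, so it vanishes $\nu$-almost everywhere. Taking all rational $t$ shows that the continuous function $P_g$ is constant for $\nu$-almost every $g$. Differentiating, we find that $g$ has period $1$.

For the second claim, Parseval's identity in the variable $x$ gives
$$
\int\left|\int_0^1g(t)e^{-2\pi ikt}\,dt\right|^2d\nu_n=\sum_j|\hat f_j|^2s(\xi_j-k)^2.\tag{15}
$$
Since $\beta_n(k)>0$, no $\xi_j$ equals $k$. For $\xi\ne k$ we have $s(\xi-k)^2=s(\xi)^2\xi^2/(\xi-k)^2$. We also use the elementary bounds
$$\xi^2\le C(1+\xi^2)(1-s(\xi)),\qquad 1+\xi^2\le2(\xi-k)^2+3k^2 .$$
Together with (5), they yield
$$s(\xi_j-k)^2\le C\,s(\xi_j)^2\big(1-s(\xi_j)\big)\left(1+\frac{k^2n\ell}{\beta_n(k)}\right).$$
By (4), the right side of (15) is at most
$$CU_n\left(\frac1{n\ell}+\frac{k^2}{\beta_n(k)}\right),$$
which tends to zero. The integrand on the left side of (15) is continuous on $\mathcal B$. Hence $\hat g_k=0$ for $\nu$-almost every $g$. ∎
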